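\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf A Smoothness Threshold for Nearest-Neighbor Vecchia Approximation of Multivariate Normal CDFs on Dense Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate normal cumulative distribution function (CDF) can be approximated by a product of conditional probabilities, each conditioning on inequalities at $m$ nearby locations. Experiments suggest that inequalities screen less well than observed values do. We determine when they screen, for a Mat\'ern-type process of smoothness $\nu$ without nugget, on a dyadic grid of $n$ locations in $[0,1]^d$, with a constant upper limit. The answer changes at $\nu=2d/(d+1)$, which is $4/3$ in the plane. Above this value, the bias under coarse-to-fine ordering vanishes as $m\to\infty$, uniformly in $n$. At or below it, for every fixed $m$ and every ordering, the approximation tends to zero as $n\to\infty$, although the true probability does not. Below the threshold, we find the exact exponent of $n$ at which $m$ must grow. For every $\nu<2$, conditioning sets spread over all distances are accurate at polylogarithmic size. With a nugget, every CDF approximation of this form needs conditioning sets of polynomial size, whereas polylogarithmic size suffices for a Vecchia approximation of the density.
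\end{abstract}

\section{Introduction}

The probability that a Gaussian process (GP) stays below a threshold at $n$ locations is a value of a multivariate normal (MVN) cumulative distribution function (CDF). Such values define excursion regions \citep{bolin}, and they enter the censored likelihoods used for spatial extremes \citep{huser} and for measurements with detection limits \citep{cao}. The standard Monte Carlo methods \citep{genz,botev} require $\mathcal{O}(n^3)$ operations.

Two scalable alternatives use the idea of \citet{vecchia}. \citet{nascimento} write the CDF as a product of conditional probabilities and keep only $m$ of the inequalities in each condition. We refer to this as VCDF. Products of the same kind were used earlier as bounds for positively dependent sequences \citep{glaz}. \citet{cao} instead apply the Vecchia approximation to the density and then integrate. They found VCDF to be much less accurate, and they suggested that the screening effect is weaker for CDFs than for densities. Conditioning on nearby inequalities is also the basis of the sampler of \citet{snn}.

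The theory of screening \citep{stein02,stein11} concerns conditioning on the \emph{values} of a GP, as do the guarantees for Vecchia approximations in \citet{schafer} and \citet{kang}. For certain Mat\'ern-type models, and up to boundary effects, \citet{schafer} show that conditioning sets of polylogarithmic size recover the joint density. We know of no corresponding analysis of VCDF on increasingly dense locations. We therefore ask: when do nearby \emph{inequalities} screen off distant ones?

We answer this question for a Mat\'ern-type GP of smoothness $\nu$ on dyadic grids in $[0,1]^d$, with a constant upper limit. Without a nugget, nearest-neighbor VCDF can be made accurate with $m$ independent of $n$ if and only if
\[
\nu>\nu_*=\frac{2d}{d+1}.
\]
For $d\ge2$, differentiability of the GP is thus not enough. For $\nu<\nu_*$ we find how fast $m$ must grow under the best ordering; the exponential kernel in the plane needs $m=n^{3/4+o(1)}$. The failure is due to the use of nearest neighbors, and we repair it with conditioning sets of polylogarithmic size. With a nugget, no such repair exists for VCDF, but one does exist for the density approximation. Throughout, we assume that all probabilities entering an approximation are computed exactly, so our results concern bias rather than Monte Carlo error.

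Section~\ref{sec:view} relates the VCDF bias to a count of exceedances. Section~\ref{sec:nn} gives the threshold and the rates for nearest neighbors. Section~\ref{sec:graded} introduces graded conditioning sets, Section~\ref{sec:nugget} treats the nugget, and Section~\ref{sec:conc} summarizes. The proofs are in the appendix.

\section{A Counting View of VCDF}\label{sec:view}

Let $X$ be a centered stationary GP on $\mathbb{R}^d$ whose spectral density satisfies
\begin{equation}\label{eq:spec}
f(\omega)\asymp(1+|\omega|)^{-2\nu-d}
\end{equation}
for some $\nu>0$. This includes all Mat\'ern kernels. Fix an upper limit $b\in\mathbb{R}$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\nu$, $f$ and $b$, and in Section~\ref{sec:nugget} on the nugget. The symbol $\asymp$ denotes equality up to such constants.

For dyadic $h\in\{1,\frac12,\frac14,\ldots\}$, let $G_h=h\Z^d\cap[0,1]^d$. The locations $s_1,\ldots,s_n$ are the points of $G_{2^{-L}}$ in some order, so that $n=(2^L+1)^d$. Until Section~\ref{sec:nugget}, the responses are $x_i=X(s_i)$. Given conditioning sets $c(i)\subset\{1,\ldots,i-1\}$, the probability of interest, its VCDF approximation and the bias are
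\[
P_n=\Pr(\bx_{1:n}\le b),\qquad
\tilde P_n=\prod_{i=1}^n\Pr(x_i\le b\mid \bx_{c(i)}\le b),\qquad
\bias=\log(P_n/\tilde P_n).
\]
Under \emph{nearest-neighbor conditioning}, $c(i)$ indexes the $\min(m,i-1)$ predecessors closest to $s_i$ in Euclidean distance, with ties broken by any fixed rule. A \emph{coarse-to-fine ordering} is an enumeration of $\bigcup_hG_h$ in which every $G_h$ is an initial segment. For $h\le\frac12$ we call $G_h\setminus G_{2h}$ \emph{level} $h$. The order within a level is arbitrary.

We say that $s_i$ is an \emph{unexplained exceedance} if $x_i>b$ and $\bx_{c(i)}\le b$. Define
\[
u_i=\Pr(x_i>b,\ \bx_{c(i)}\le b),\qquad t_i=\Pr(x_i>b,\ \bx_{1:i-1}\le b)\le u_i .
\]
Then $-\log\tilde P_n=\sum_i\tilde e_i$ and $-\log P_n=\sum_ie_i$, where
\begin{equation}\label{eq:e}
\tilde e_i=\log\Big(1+\frac{u_i}{\Pr(x_i\le b,\ \bx_{c(i)}\le b)}\Big),\qquad
e_i=\log\Big(1+\frac{t_i}{\Pr(\bx_{1:i}\le b)}\Big).
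\end{equation}
We show in Appendix~\ref{app:local} that $p_0=\inf_nP_n$ is positive. Hence
\begin{equation}\label{eq:count}
u_i\le\tilde e_i\le u_i/p_0,\qquad t_i\le e_i\le t_i/p_0 .
\end{equation}
Thus $-\log\tilde P_n$ has the order of the expected number of unexplained exceedances. The exact factorization counts only the first exceedance, so that $\sum_it_i\le1$. VCDF counts another one for each cluster of exceedances that the conditioning sets do not link to an earlier cluster.

\section{Nearest-Neighbor Conditioning}\label{sec:nn}

\subsection{The threshold}

\begin{proposition}\label{prp:threshold}
Assume \eqref{eq:spec}, no nugget, and nearest-neighbor conditioning.
\begin{enumerate}
\item[(a)] If $\nu>\nu_*$, then $\lim_{m\to\infty}\sup_n|\bias|=0$ for every coarse-to-fine ordering.
\item[(b)] If $\nu\le\nu_*$ and $m$ is fixed, then $\tilde P_n\to0$ as $n\to\infty$, uniformly over all orderings, whereas $P_n\ge p_0>0$.
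\end{enumerate}
\end{proposition}

The value of $\nu_*$ has the following heuristic explanation. For $1<\nu<2$, the GP on a cube of side $R$ is an affine function plus a fluctuation of size $R^\nu$. An isolated cluster of that width requires the intercept to be within $R^\nu$ of $b$, and all $d$ slopes to be within $R^{\nu-1}$ of zero. The expected number of such clusters is therefore about
\[
R^{-d}\cdot R^{\nu}\cdot R^{d(\nu-1)}=R^{\nu(d+1)-2d}.
\]
This is summable over dyadic $R$ exactly when $\nu>\nu_*$. Counting clusters is in the spirit of \citet{aldous}, and the covering of near-critical points resembles that in quantitative versions of Sard's theorem \citep{yomdin}.

\subsection{Rates}

The next result describes the joint dependence on $m$ and $n$. For $\nu<2$, let
\[
\theta=\min(1,2-\nu).
\]
Then $\nu-d\theta$ has the same sign as $\nu-\nu_*$. Also let $m_0=(8\sqrt d+1)^d$.

\begin{proposition}\label{prp:rates}
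Assume \eqref{eq:spec}, no nugget, and nearest-neighbor conditioning.
\begin{enumerate}
\item[(a)] Let $\nu<\nu_*$. Put $\mathcal{E}=n^{-\nu/d}(n/m)^{\theta}$, multiplied by $\log^{-d/2}(en/m)$ if $\nu=1$. Then
\begin{align*}
\bias&\ge c\,\mathcal{E}/\sqrt{\log m}-C &&\text{for every ordering and } 2\le m\le n,\\
|\bias|&\le C\,\mathcal{E}\sqrt{\log m} &&\text{for every coarse-to-fine ordering and } m_0\le m\le n.
\end{align*}
The smallest $m$ for which some ordering achieves $|\bias|\le1$ is $n^{1-\nu/(d\theta)+o(1)}$.
\item[(b)] Let $\nu=\nu_*$. For every coarse-to-fine ordering and $m\ge m_0$,
\[
|\bias|\le Cm^{-\nu/d}\sqrt{\log m}\,\log n .
\]
\item[(c)] Fix a coarse-to-fine ordering and let $m\to\infty$. If $\nu_*<\nu<2$, then $\sup_n|\bias|=m^{-\nu/d+o(1)}$. If $\nu\ge2$, then $\sup_n|\bias|\le m^{-2/d+o(1)}$.
\end{enumerate}
\end{proposition}

Table~\ref{tbl} lists some consequences in the plane. The contrast with densities is clearest for the exponential kernel with $d=1$. This GP is Markov, so the Vecchia approximation of its density is exact with $m=2$ under coarse-to-fine ordering. VCDF needs $m=n^{1/2+o(1)}$ under the best ordering. Part (c) shows that screening is slow even above the threshold: for the Mat\'ern-$1.5$ kernel in the plane, the uniform bias is $m^{-3/4+o(1)}$.

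\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
$\nu$ & $1/2$ & $1$ & $5/4$ & $4/3$ & $3/2$\\ \hline
$m$ & $n^{3/4+o(1)}$ & $n^{1/2+o(1)}$ & $n^{1/6+o(1)}$ & unbounded, $\le(\log n)^{3/2+o(1)}$ & bounded
\end{tabular}
\caption{Number of nearest neighbors needed for $|\bias|\le1$ under the best ordering, for $d=2$ and no nugget.}
\label{tbl}
\end{table}

\section{Graded Conditioning Sets}\label{sec:graded}

\citet{scw} observed that some distant conditioning points improve Vecchia likelihoods. For CDFs, distant points reduce the required size from polynomial to polylogarithmic. Take a coarse-to-fine ordering and an integer $k\ge1$. Locations in $G_1$ condition on all their predecessors. A location $s_i$ of level $h$ conditions on its predecessors in
\begin{equation}\label{eq:graded}
\bigcup_{\text{dyadic } r\in[h,1]}\{s\in G_r:\ \|s-s_i\|_\infty\le(2k+1)r\}.
\end{equation}
This set has at most $(4k+3)^d(L+1)$ elements, and its spacing grows in proportion to the distance from $s_i$.

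\begin{proposition}\label{prp:graded}
Assume \eqref{eq:spec} with $\nu<2$ and no nugget, and use the conditioning sets \eqref{eq:graded}. If $k^{\nu}\ge\log^{3/2}n$, then
\[
|\bias|\le Ck^{-\nu}\log^{3/2}n .
\]
Hence, for $0<\varepsilon\le1$, conditioning sets of size at most $C\varepsilon^{-d/\nu}(\log n)^{1+3d/(2\nu)}$ achieve $|\bias|\le\varepsilon$.
\end{proposition}

The reason is that a path lying below $b$ on the graded set can typically exceed $b$ at another predecessor $s$ only by a small multiple of $|s-s_i|^\nu$. Subtracting this function from the GP changes the relevant probabilities very little. Mean shifts of this kind are a known tool for persistence probabilities \citep{aurzada}.

\section{CDFs Versus Densities Under a Nugget}\label{sec:nugget}

The spatial experiments of \citet{cao} include a nugget. We therefore now let $x_i=X(s_i)+\tau\epsilon_i$, where $\tau>0$ is fixed and the $\epsilon_i$ are standard normal, independent of each other and of $X$. We define $P_n$, $\tilde P_n$ and $\bias$ as before. Let $P_n^V$ be the probability of $\{\bx\le b\}$ under the Vecchia density $\prod_ip(x_i\mid\bx_{c(i)})$. This is the quantity that \citet{cao} estimate.

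\begin{proposition}\label{prp:nugget}
Assume \eqref{eq:spec} with any $\nu>0$, and let $\tau>0$.
\begin{enumerate}
\item[(a)] For every ordering and all conditioning sets of size at most $m$, where $m\ge1$,
\[
\bias\ge c\,n\,m^{-C}-C\log n .
\]
\item[(b)] Take a coarse-to-fine ordering, $m\le n$ and $c(i)=\{1,\ldots,\min(m,i-1)\}$. Let $\gamma=\min(\nu,1)/(2d)$. If $m^{-\gamma}\log n\le c$, then
\[
|\log(P_n/P_n^V)|\le Cm^{-\gamma}\log n .
\]
\end{enumerate}
\end{proposition}

So a bounded VCDF bias requires $m$ to grow like a power of $n$, however the conditioning sets are chosen, while a power of $\log n$ suffices for the density approximation. This confirms the suggestion of \citet{cao} in the present setting. The sets in (b) are those of the fully independent conditional approximation \citep{snelson}. We make no claim about the density approximation with nearest neighbors and a nugget.

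\section{Conclusions}\label{sec:conc}

We studied the bias of VCDF for Mat\'ern-type GPs on dyadic grids in a fixed cube, with a constant upper limit. Without a nugget, a bounded number of nearest neighbors suffices exactly when $\nu>2d/(d+1)$. Below this threshold, the number must grow like an explicit power of $n$, while graded conditioning sets need only polylogarithmic size. With a nugget, the conditioning sets must have polynomial size for CDFs, but not for densities.

Several questions remain. The two bounds in Proposition~\ref{prp:rates}(a) differ by a factor of order $\log m$, and we have no lower bound for $\nu\ge2$. We have not treated irregular locations, two-sided or varying limits, or growing domains. It would also be useful to know whether the threshold affects nearest-neighbor sampling of censored GPs, and how graded sets perform once Monte Carlo error is included.

\appendix
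\section{Proofs}

\subsection{Local structure of the process}\label{app:local}

For $0<R\le1$ and $j=1,2$, define
\[
v_j(R)^2=1+\int_R^1r^{2\nu-2j-1}\,dr,\qquad w(R)=R^2v_2(R),\qquad N(R)=\{v_2(R)/v_1(R)\}^d .
\]
These change by bounded factors when $R$ does. They satisfy $v_j\ge cR^{\nu-j}$ and $Rv_2\le v_1\le v_2$. For $\nu\ge2$ we have $v_2^2\le\log(e/R)$. For $\nu<2$,
\begin{equation}\label{eq:scales}
w(R)\asymp R^\nu,\qquad
N(R)\asymp\begin{cases}R^{-d\theta},&\nu\ne1,\\ R^{-d}\log^{-d/2}(e/R),&\nu=1.\end{cases}
\end{equation}

Let $h\le R\le1$. A \emph{patch} of scale $R$ is a set $S\subset h\Z^d$ that lies within distance $2\sqrt dR$ of a base point $s_0$ and contains $s_0,s_0+R\mathbf{e}_1,\ldots,s_0+R\mathbf{e}_d$. For a function $g$ on $S$, put
\[
\beta_j(g)=\frac{g(s_0+R\mathbf{e}_j)-g(s_0)}{R},\qquad
T(g)=\max_{s\in S}|g(s)-g(s_0)-\beta(g)^\top(s-s_0)| .
\]
The seminorm $T$ vanishes on affine functions. Suppose that $S$ consists of the lattice points of a closed dyadic cube with side $R$ and lower corner $s_0$. An affine function is maximal at a vertex of the cube, and so
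\begin{equation}\label{eq:cell}
\max_Sg\le\max_{\text{vertices}}g+2T(g).
\end{equation}

\begin{lemma}\label{lem:reg}
On every patch, $\E|\beta(X)|\le Cv_1(R)$ and $\Pr\{T(X)>Ct\,w(R)\}\le e^{-t^2}$ for $t\ge1$.
\end{lemma}

\begin{proof}
First, $\Var\,\beta_j(X)\le C\int\min(|\omega|^2,R^{-2})f(\omega)\,d\omega\le Cv_1^2$. Next, let
\[
Z(s)=X(s)-X(s_0)-\beta(X)^\top(s-s_0).
\]
If $X$ is replaced by $e^{i\omega^\top s}$, then $|Z(s)-Z(s')|$ is at most $C|s-s'|R|\omega|^2$ for $|\omega|\le1/R$, and at most $C\min(1,|s-s'||\omega|)$ for $|\omega|>1/R$. With $\alpha=\min(\nu,1)/2$, this gives
\[
\Var\{Z(s)-Z(s')\}\le C\Big(\frac{|s-s'|}{R}\Big)^{2\alpha}\Big\{R^4\!\int_{|\omega|\le1/R}\!|\omega|^4f+R^{2\alpha}\!\int_{|\omega|>1/R}\!|\omega|^{2\alpha}f\Big\}.
\]
The expression in braces is at most $C(w^2+R^{2\nu})\le Cw^2$. Since $Z(s_0)=0$, the claim follows from Dudley's entropy bound and the Borell--TIS inequality \citep[Chapters~1 and~2]{adler}.
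\end{proof}

\begin{lemma}\label{lem:split}
There is $c_0>0$, and for every smooth compactly supported $\varphi$ there is $c_\varphi>0$, such that the following holds. On every patch, and for every $0\le\sigma\le c_0h^\nu$, the process can be realized as
\[
X(s)=X'(s)+c_0\xi_0+c_0v_1(R)\,\xi^\top(s-s_0)+c_\varphi\,\xi'R^\nu\varphi\Big(\frac{s-s_0}{R}\Big)+\sigma\zeta_s .
\]
Here $\xi=(\xi_1,\ldots,\xi_d)^\top$, the variables $\xi_0,\ldots,\xi_d,\xi',\zeta_s$ are independent standard normal, and $X'$ is a centered Gaussian vector independent of them.
\end{lemma}

\begin{proof}
For real weights $a_s$, let $\hat a(\omega)=\sum_sa_se^{i\omega^\top s}$ and $V=\Var\sum_sa_sX(s)=\int|\hat a|^2f$. Restricting the integral to $[-\pi/h,\pi/h]^d$ and using Parseval's identity gives $h^{2\nu}\sum_sa_s^2\le CV$.

Fourier inversion and the Cauchy--Schwarz inequality give, for $0<r\le1$,
\begin{equation}\label{eq:fourier}
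r^{2\nu}\Big\{\sum_sa_s\varphi\Big(\frac{s-s_0}{r}\Big)\Big\}^2\le C_\varphi\int|\hat a(\omega)|^2\,r^{2\nu+d}|\hat\varphi(r\omega)|\,d\omega .
\end{equation}
As $\hat\varphi$ decays rapidly, both $r^{2\nu+d}|\hat\varphi(r\omega)|$ and its integral against $dr/r$ over $(0,1]$ are at most $C_\varphi f(\omega)$. So the left side of \eqref{eq:fourier} at $r=R$ is at most $C_\varphi V$.

We also apply \eqref{eq:fourier} to fixed test functions that equal $1$, or the $j$th coordinate, on the ball of radius $2\sqrt d$. The first, with $r=1$, gives $(\sum_sa_s)^2\le CV$. For the second, we integrate against $dr/r$ over $[R,1]$ and add the case $r=1$. This gives $v_1^2\{\sum_sa_s(s-s_0)_j\}^2\le CV$.

Hence, for small $c_0$ and $c_\varphi$, the covariance of $X$ minus that of the explicit terms is positive semidefinite. We take this difference as the covariance of $X'$.
\end{proof}

By Jensen's inequality, removing independent centered terms from $X$ does not increase the expectation of any seminorm. Taking the whole grid as a patch of scale $1$, we obtain from Lemmas~\ref{lem:reg} and~\ref{lem:split} that
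\begin{equation}\label{eq:global}
X=Y+c_0\xi_0,\qquad \Pr(\max|Y|\le C_0)\ge\tfrac12,
\end{equation}
where $Y$ is independent of $\xi_0$ and $C_0$ does not depend on $n$. Without a nugget, it follows that $P_n\ge\frac12\Pr(c_0\xi_0\le b-C_0)$. This proves that $p_0>0$.

\begin{lemma}\label{lem:shape}
Let $\nu<2$. There is a constant $C_1$ with the following property. In Lemma~\ref{lem:split}, suppose that $\varphi(0)=0$, put $\mu=X-\sigma\zeta$, and let $K\ge1$. Then there is an event $H$, determined by $(X',\xi,\xi')$, with $\Pr(H)\ge c_{\varphi,K}R^dN(R)$, on which
\[
\max_{s\in S}\Big|\mu(s)-\mu(s_0)-\lambda R^\nu\varphi\Big(\frac{s-s_0}{R}\Big)\Big|\le C_1R^\nu\qquad\text{for some }\lambda\in[K,2K].
\]
On $H$, the conditional law of $\mu(s_0)$ given $(X',\xi,\xi')$ is normal, with variance $c_0^2$ and mean in $[-C_1,C_1]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg} and the inequalities of Jensen and Markov, with probability at least $\frac12$ we have $|X'(s_0)|\le C$, $|\beta(X')|\le Cv_1$ and $T(X')\le Cw$. Here $C$ does not depend on $\varphi$. Let $H$ be the event that, in addition,
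\[
|\beta(X')+c_0v_1\xi|\le w/R\qquad\text{and}\qquad\lambda=c_\varphi\xi'\in[K,2K].
\]
The first condition confines $\xi$ to a ball with bounded center and radius $Rv_2/(c_0v_1)\le1/c_0$. It therefore has conditional probability at least $cR^dN(R)$. The second is independent of everything else. On $H$, the maximum in the statement is at most $T(X')+2\sqrt d\,w\le C_1R^\nu$. Finally, $\mu(s_0)=X'(s_0)+c_0\xi_0$.
\end{proof}

\subsection{Bounds for unexplained exceedances}

Let $U(h,R)$ be the probability that $X(0)>b$ and that $X(s)\le b$ for all $s\in h\Z^d$ with $0<|s|\le R$. By stationarity, $u_i\ge U(h,R)$ whenever $s_i$ and its conditioning locations lie in $G_h$ and within distance $R$ of $s_i$.

\begin{lemma}\label{lem:lower}
Let $\nu<2$, and let $R\le1$ be a positive integer multiple of $h$. Then
\[
U(h,R)\ge c\,h^{d+\nu}N(R)/\sqrt{\log(eR/h)} .
\]
\end{lemma}

\begin{proof}
Let $S=\{s\in h\Z^d:|s|\le2R\}$ and $s_0=0$. Let $F$ be the event that $X$ exceeds $b$ at exactly one $s\in S$, and that this $s$ has $|s|\le R$. By stationarity, $\Pr(F)\le C(R/h)^dU(h,R)$.

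Apply Lemma~\ref{lem:shape} with $\sigma=c_0h^\nu$ and with $\varphi(s)=-|s|^2$ for $|s|\le2$. Since $|S|\le C(R/h)^d$, we can choose a constant $K>C_1$ such that
\[
|S|\,\Phi\{-(K-C_1)R^\nu/\sigma\}\le\tfrac18 .
\]
Here and below, $\Phi$ and $\phi$ are the standard normal CDF and density. Condition on $(X',\xi,\xi')$ in $H$. This fixes $g(s)=\mu(s)-\mu(0)$. We have $g\le C_1R^\nu$ on $S$, and $g(s)\le-(K-C_1)R^\nu$ for $|s|>R$.

Given also $z=\mu(0)$, the events $\{X(s)>b\}$ are independent, with probabilities $\Phi(y_s)$, where $y_s=(z+g(s)-b)/\sigma$. Let $\Lambda(z)=\sum_s\Phi(y_s)$, and let $I$ be the interval on which $\frac14\le\Lambda\le\frac12$. For $z\in I$, every $y_s$ is nonpositive, and in particular $z\le b$. The points with $|s|>R$ then contribute at most $\frac18$ to $\Lambda(z)$. So the conditional probability of $F$ is at least
\[
\sum_{|s|\le R}\Phi(y_s)\,\{1-\Lambda(z)\}\ge\tfrac1{16}.
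\]

It remains to bound the probability that $z\in I$. For $z\in I$, some $\Phi(y_s)$ is at least $1/(4|S|)$. Hence $z\ge b-C_1R^\nu-C\sigma\sqrt{\log|S|}\ge b-C$, and the conditional density of $z$ is at least $c$ on $I$. We bound the length of $I$ by an anti-concentration argument \citep[cf.][]{cck}. If $|y_s|\le\sqrt{2\log|S|}$, use $\phi(y_s)\le(1+|y_s|)\Phi(y_s)$. Otherwise use $\phi(y_s)\le1/|S|$. This gives $\Lambda'\le C\sqrt{\log|S|}/\sigma$ on $I$, so $I$ has length at least $c\sigma/\sqrt{\log|S|}$.

Altogether, $\Pr(F)\ge cR^dN(R)\,h^\nu/\sqrt{\log|S|}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
Take a coarse-to-fine ordering with nearest-neighbor conditioning and $m\ge m_0$. Let $h\le\frac12$ and $R_h=\min(1,m^{1/d}h)$. Then, for every $\nu>0$,
\[
\sum_{\text{level }h}u_i\le Cw(h)N(R_h)\sqrt{\log m},\qquad
\sum_{\text{level }h}t_i\le Cw(h)\sqrt{\log(e/h)} .
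\]
\end{lemma}

\begin{proof}
Let $R\le1$ be the largest dyadic number with $(4\sqrt dR/h+1)^d\le m$. Then $R\ge2h$ and $R\asymp R_h$. A location of level $h$ conditions on all its predecessors within distance $2\sqrt dR$, because there are at most $m$ of them.

Let $Q$ be a closed dyadic cube of side $R$. Let $Q^+$ be the intersection of $[0,1]^d$ with the concentric cube of side $3R$. For $s_i\in Q$ of level $h$, $u_i$ is at most the probability that $s_i$ is the earliest exceedance in $Q^+$. These events are disjoint, and each of them implies
\[
F_Q=\Big\{\max_{G_{2h}\cap Q^+}X\le b<\max_{G_h\cap Q}X\Big\}.
\]
Hence the first sum is at most $\sum_Q\Pr(F_Q)$.

Regard $G_h\cap Q^+$ as a patch of scale $R$ based at the lower corner $s_0$ of $Q$. By Lemma~\ref{lem:split}, on this patch
\[
X(s)=Y(s)+c_0\xi_0+c_0v_1\xi^\top(s-s_0),
\]
with $Y$ independent of $(\xi_0,\xi)$. Let $T=T(X)$. Let $W$ be the largest of the corresponding seminorms over the dyadic cubes of side $2h$ in $Q^+$, of which there are at most $Cm$. Both $T$ and $W$ are functions of $Y$. Call a coordinate direction \emph{free} if $Q^+$ extends beyond $Q$ on both sides in that direction, and let $q$ be the number of free directions. The event $F_Q$ imposes two restrictions.

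First, take $s\in G_h\cap Q$ with $X(s)>b$, and let $s'$ be a corner of $Q^+$ that maximizes $\beta(X)^\top s'$. Then $X(s')\le b<X(s)$, and so
\[
R\sum_{j\text{ free}}|\beta_j(X)|\le\beta(X)^\top(s'-s)\le2T .
\]
Since $\beta_j(X)=\beta_j(Y)+c_0v_1\xi_j$, the probability of this given $Y$ is at most $\{CT/(Rv_1)\}^q$.

Second, \eqref{eq:cell} gives $b-2W<\max_{G_{2h}\cap Q^+}X\le b$. Given $Y$ and $\xi$, this confines $\xi_0$ to an interval of length $2W/c_0$.

By Lemma~\ref{lem:reg}, $\E W^2\le Cw(h)^2\log m$ and $\E T^{2q}\le Cw(R)^{2q}$. The Cauchy--Schwarz inequality now gives
\[
\Pr(F_Q)\le Cw(h)\sqrt{\log m}\,(Rv_2/v_1)^q .
\]
At most $CR^{-q}$ cubes have $q$ free directions, and $(v_2/v_1)^q\le N(R)$. Summing over $Q$ proves the first bound.

The second sum equals $\Pr(F_Q)$ for $Q=[0,1]^d$. The restriction on $\xi_0$ bounds it by $C\,\E W\le Cw(h)\sqrt{\log(e/h)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:rates}}

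\emph{Upper bounds.} We have $\tilde e_i=e_i$ for $i\le m+1$, and $|\tilde e_i-e_i|\le u_i/p_0$ for all $i$ by \eqref{eq:count}. A level that contains an index $i>m+1$ has $h\le2m^{-1/d}$. So Lemma~\ref{lem:upper} gives
\[
|\bias|\le C\sqrt{\log m}\sum_{2^{-L}\le h\le2m^{-1/d}}w(h)N(R_h),
\]
where $h$ is dyadic. For $\nu<2$, by \eqref{eq:scales}, the summand has order $m^{-\theta}h^{\nu-d\theta}$, multiplied by $\log^{-d/2}(e/R_h)$ if $\nu=1$. There are three cases.
\begin{itemize}
\item If $\nu<\nu_*$, the finest level dominates, and the sum is at most $C\mathcal{E}$.
\item If $\nu=\nu_*$, each of the at most $L$ terms is at most $Cm^{-\nu/d}$.
\item If $\nu_*<\nu<2$, the coarsest level dominates, and the sum is at most $Cm^{-\nu/d}$.
\end{itemize}
For $\nu\ge2$, the summand is at most $Ch^2\log^{(d+1)/2}(e/h)$, so the sum is at most $m^{-2/d+o(1)}$.

\emph{Lower bound in (a).} By \eqref{eq:count}, $\bias\ge\sum_iu_i+\log p_0$. Put $h=2^{-L}$, $M=\lceil(2m)^{1/d}\rceil$ and $R=dMh$. If $R>1$, then $m\ge cn$ and $\mathcal{E}\le C$, and the claim holds for large $C$. Otherwise, a fraction at least $2^{-d}$ of the grid can be divided into disjoint cubical blocks of $M^d\ge2m$ locations. Whatever the ordering, all but the first $m$ locations of a block have $m$ predecessors in the block. Their conditioning sets therefore lie within distance $R$. By Lemma~\ref{lem:lower} and \eqref{eq:scales},
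\[
\sum_iu_i\ge cn\,U(h,R)\ge c\,\mathcal{E}/\sqrt{\log m}.
\]
The statement about the smallest $m$ follows from the two bounds in (a). The case $m=1$ is excluded by the same argument, with $\log m$ replaced by $1$.

\emph{Lower bound in (c).} Let $\bias_h$ be the bias on the grid $G_h$. Choose a dyadic $h$ with $(mh^d)^{-\theta}\asymp\log^2m$. For large $m$, every location of level $h$ has $m$ points of $G_{2h}$ within a distance $R\asymp m^{1/d}h$, where $R\le1$ is a multiple of $h$. Level $h$ has at least $h^{-d}/2$ locations. By \eqref{eq:count} and Lemmas~\ref{lem:lower} and~\ref{lem:upper},
\[
\bias_h-\bias_{2h}\ge\sum_{\text{level }h}\Big(u_i-\frac{t_i}{p_0}\Big)\ge h^\nu\Big\{\frac{c\,(mh^d)^{-\theta}}{\sqrt{\log m}}-C\sqrt{\log(e/h)}\Big\}.
\]
For large $m$, the right side is at least $h^\nu=m^{-\nu/d+o(1)}$. So one of $|\bias_h|$ and $|\bias_{2h}|$ is at least $h^\nu/2$. \qed

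\subsection{Proof of Proposition~\ref{prp:threshold}}

Part (a) follows from Proposition~\ref{prp:rates}(c). To cover the critical case in (b), we must add contributions from all scales without counting an exceedance twice. Call a dyadic cube \emph{branching} if two of its $2^d$ children contain unexplained exceedances in their interiors. The unexplained exceedances are the leaves of a tree of half-open dyadic cubes, in which every branching cube has at least two children. So there are at least as many unexplained exceedances as branching cubes.

Fix any ordering and a power of two $M$ with $M^d>m$. Let $Q$ be a dyadic cube with side $R\ge16M2^{-L}$ and lower corner $s_0$. Let $S$ be the patch of all locations within distance $2\sqrt dR$ of $s_0$. Let $Q_1,Q_2\subset Q$ be the closed cubes of side $R/8$ at two opposite corners of $Q$. Divide each $Q_j$ into $M^d$ equal subcubes; their centers are locations. The interior $O_j$ of one of these subcubes contains none of the first $m$ locations of $Q_j$. Every location in $O_j$ then has $m$ predecessors in $Q_j$, so its conditioning set lies within distance $\sqrt dR/8$. In particular, this set lies in $S$ and misses $O_{3-j}$.

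Choose $\varphi$ such that $\varphi((s-s_0)/R)$ vanishes outside $O_1\cup O_2$ and equals $1$ at the two centers. It can be taken from a finite list that depends only on $m$ and $d$. Apply Lemma~\ref{lem:shape} with $\sigma=0$ and $K=2C_1+2$. With probability at least $c_mR^{d+\nu}N(R)$, the event $H$ occurs and
\[
b-(C_1+1)R^\nu\le X(s_0)\le b-C_1R^\nu .
\]
In that case $X\le b$ on $S\setminus(O_1\cup O_2)$, and $X>b$ at both centers. The earliest exceedance in each $O_j$ is then unexplained, so $Q$ is branching.

There are $R^{-d}$ dyadic cubes of side $R$. By \eqref{eq:count},
\[
-\log\tilde P_n\ge\sum_iu_i\ge c_m\sum_{\text{dyadic }R\in[16M2^{-L},1]}R^\nu N(R).
\]
For $\nu\le\nu_*$, \eqref{eq:scales} gives $R^\nu N(R)\ge c\log^{-1/2}(e/R)$. So the right side, which does not depend on the ordering, diverges as $L\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prp:graded}}

We use a standard bound for mean shifts. Let $\bx\sim\mathcal{N}(\mathbf{0},\boldsymbol\Sigma)$ and $\kappa^2=\mathbf{g}^\top\boldsymbol\Sigma^{-1}\mathbf{g}$. The log-likelihood ratio of the law of $\bx-\mathbf{g}$ to that of $\bx$ is $\mathcal{N}(\kappa^2/2,\kappa^2)$ under the former law. Hence, for every Borel set $A$ and $K>0$,
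\begin{equation}\label{eq:shift}
\Pr(\bx-\mathbf{g}\in A)\le\exp\big(\kappa^2/2+\kappa\sqrt{2K\log n}\big)\Pr(\bx\in A)+n^{-K}.
\end{equation}

Put $\eta=k^{-\nu}\log^{3/2}n\le1$. If $k\ge n$, every location conditions on all its predecessors and $\bias=0$. So we may assume that $k<n$, and then $n^{-2}\le C\eta$. By Lemma~\ref{lem:reg} and a union bound, there is an event $\Omega$ with probability at least $1-n^{-3}$ on which $T(X)\le Cr^\nu\sqrt{\log n}$ for every dyadic cube of side $r\ge2^{-L}$.

Let $s_i$ have level $h$, and let $s$ be a predecessor outside its conditioning set. Then $\rho=\|s-s_i\|_\infty>2kh$. Choose the dyadic $r$ with $kr<\rho\le2kr$, so that $2h\le r\le1$. The vertices of a dyadic cube of side $r$ containing $s$ precede $s_i$ and belong to \eqref{eq:graded}. Therefore, on $\Omega\cap\{\bx_{c(i)}\le b\}$, \eqref{eq:cell} gives
\[
X(s)\le b+\delta\rho^\nu,\qquad\delta=Ck^{-\nu}\sqrt{\log n}.
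\]

Let $\chi\ge0$ be smooth and compactly supported, with $\chi(0)=0$ and $\chi(s)=1$ for $\frac12\le\|s\|_\infty\le1$. Define
\[
\psi(s)=\sum_{\text{dyadic }r\in[h,1]}r^\nu\chi\Big(\frac{s-s_i}{r}\Big).
\]
Then $\psi\ge0$, $\psi(s_i)=0$, and $\psi(s)\ge\|s-s_i\|_\infty^\nu$ for $s\in G_h$. So on $\Omega\cap\{\bx_{c(i)}\le b\}$, the process $X-\delta\psi$ is at most $b$ at every predecessor of $s_i$, and it equals $x_i$ at $s_i$.

The rapid decay of $\hat\chi$ gives $|\hat\psi(\omega)|\le C(1+|\omega|)^{-\nu-d}(1+h|\omega|)^{-1}$. By Fourier inversion and the Cauchy--Schwarz inequality, the shift $\delta\psi$ therefore has
\[
\kappa^2\le C\delta^2\int\frac{|\hat\psi|^2}{f}\le C\delta^2\int\frac{d\omega}{(1+|\omega|)^d(1+h|\omega|)^2}\le C\delta^2\log n .
\]
Thus $\kappa\sqrt{\log n}\le C\eta$, and \eqref{eq:shift} with $K=3$ yields
\begin{gather*}
t_i\le u_i\le(1+C\eta)\,t_i+2n^{-3},\\
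\Pr(\bx_{1:i}\le b)\le\Pr(x_i\le b,\ \bx_{c(i)}\le b)\le(1+C\eta)\Pr(\bx_{1:i}\le b)+2n^{-3}.
\end{gather*}
The denominators in \eqref{eq:e} are at least $p_0$, so $|\tilde e_i-e_i|\le C\eta t_i+Cn^{-3}$. Summing over $i$ and using $\sum_it_i\le1$ gives $|\bias|\le C\eta$. The bound on the size follows by taking $k=\lceil(C\varepsilon^{-1}\log^{3/2}n)^{1/\nu}\rceil$. \qed

\subsection{Proof of Proposition~\ref{prp:nugget}}

(a) Let $A=\tau\sqrt{2\log(2m)}$. By \eqref{eq:global}, with probability at least $cm^{-C}$,
\[
b-A-2C_0-1\le X\le b-A\qquad\text{on the whole grid.}
\]
Given such an $X$, any $m$ specified responses are all at most $b$ with probability at least $1-m\Phi(-A/\tau)\ge\frac12$. Independently, any further response exceeds $b$ with probability at least $\Phi\{-(A+2C_0+1)/\tau\}\ge cm^{-C}$. Hence $u_i\ge cm^{-C}$ for every $i$. The inequality $\tilde e_i\ge u_i$ remains valid with a nugget, so $-\log\tilde P_n\ge cnm^{-C}$. The same argument with $m=n$, omitting the further response, gives $P_n\ge n^{-C}$. This proves (a).

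(b) Let $\alpha=\min(\nu,1)/2$, so that $\Var\{X(s)-X(s')\}\le C|s-s'|^{2\alpha}$. The first $m$ locations contain a grid with spacing of order $m^{-1/d}$. So at least $c\sqrt m$ of them lie within distance $Cm^{-1/(2d)}$ of any $s\in[0,1]^d$. Predicting $X(s)$ by the average of these responses shows that
\[
\Var\{X(s)\mid\bx_{1:m}\}\le C(m^{-\alpha/d}+m^{-1/2})\le\Delta,\qquad\Delta=Cm^{-\gamma}.
\]
The Vecchia covariance matrix agrees with the true one except at pairs $i\ne j$ with $i,j>m$. There it omits $\mathrm{Cov}\{X(s_i),X(s_j)\mid\bx_{1:m}\}$, which is at most $\Delta$ in absolute value.

By the assumption on $m$, we may take $\Delta\le\min(c_0^2,\tau^2)/2$. Using \eqref{eq:global}, define
\[
x_i^\pm=Y(s_i)+(c_0^2\pm\Delta)^{1/2}\xi_0+(\tau^2\mp\Delta)^{1/2}\epsilon_i .
\]
These vectors have the same variances as $\bx$, and their covariances differ from those of $\bx$ by $\pm\Delta$. The inequality of \citet{slepian} states that, for fixed variances, a centered MVN CDF is nondecreasing in the covariances. Hence
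\[
\Pr(\bx^-\le b)\le P_n^V\le\Pr(\bx^+\le b).
\]

Since $P_n\ge n^{-C}$, we can choose a constant $K$ with $n^{-K}\le P_n/n$. Outside an event of probability $n^{-K}$, we have $\|\bx^\pm-\bx\|_\infty\le\delta$, where $\delta=C\Delta\sqrt{\log n}$. The covariance matrix of $\bx$ dominates $c_0^2\mathbf{1}\mathbf{1}^\top$, so a shift of all coordinates by $\delta$ has $\kappa\le\delta/c_0$. By \eqref{eq:shift},
\begin{align*}
P_n^V&\le\Pr(\bx\le b+\delta)+n^{-K}\le(1+C\Delta\log n)P_n+2n^{-K},\\
P_n&\le(1+C\Delta\log n)\Pr(\bx\le b-\delta)+n^{-K}\le(1+C\Delta\log n)(P_n^V+n^{-K})+n^{-K}.
\end{align*}
As $1/n\le m^{-\gamma}$, these inequalities give $|P_n^V/P_n-1|\le Cm^{-\gamma}\log n$, and (b) follows. \qed

\end{document}
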